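# Competing with a Covariance Oracle in Gaussian Regression over Convex Classes: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of features $d_1$ exceeds the sample size $n$, the feature covariance cannot be estimated accurately. This paper determines the worst-case cost of not knowing it. We assume Gaussian features, one response, Gaussian noise of known variance $\sigma^2$, and coefficients in a known symmetric compact convex set whose members have signal variance at most $\sigma^2$. The benchmark is the minimax risk of an algorithm that is given the covariance, plus $\sigma^2/n$. For every such set, one algorithm with $O(n)$ samples is within a factor $O(\min\{n,(d_1/n)^{2/3}\}+\log n)$ of the benchmark at every covariance. For some sets, every algorithm with $O(n)$ samples loses $\Omega(\min\{n,(d_1/n)^{2/3}\})$ once this quantity is large. Algorithms that output a member of the set can lose $\Omega(\min\{n,d_1/n\})$. The upper bound comes from a procedure that learns a cover of the set from unlabeled data, and it also gives a risk bound for reduced rank regression. The procedure is not computationally efficient.

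## 1 Introduction

This paper studies forecasting in the model $y=Mx+\epsilon$, with $x\in\mathbb R^{d_1}$, $y\in\mathbb R^{d_2}$ and $n\ll d_1$. Wu, Wong, Liu, Li and Kanade [1] traced the overfitting of reduced rank regression to its reliance on the empirical covariance. They proposed a competitive analysis: an algorithm may use a constant factor more samples, and it is compared with a benchmark that has oracle access to the true covariance. Their guarantee assumes a power law spectrum and restricts the benchmark to thresholding rules.

We ask what the oracle is worth when the spectrum is arbitrary, the benchmark may run any algorithm, and the coefficients lie in an arbitrary symmetric convex class.

**Working without the covariance.** With the oracle, the minimax risk is governed by the metric entropy of the class [2, 3], and sharp formulas exist for ellipsoids [4]. Without it, there are two main approaches.

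*(i) Trusting the empirical metric.* Constrained least squares and its refinements [5] apply to general convex classes. Their guarantees include a Gaussian width term, which can exceed the entropy rate by a factor of order $d_1/n$.

*(ii) Correcting the empirical spectrum.* Negative ridge penalties [6, 7], inflated interpolators [8] and de-floored principal component regression [9] remove bias caused by many weak features. These methods rely on Euclidean structure. So do recent optimality results for spectral filters [10] and for source conditions with an unknown eigenbasis [11].

**Current landscape.** In classification, small entropy under every distribution of a family does not imply learnability [12], and knowing the distribution can provably help [13]. For Gaussian regression over general convex classes, we know of no earlier guarantee with an exponent below 1 in $d_1/n$.

**Our research questions and contributions.** The answers below assume Gaussian data and a low signal-to-noise ratio (Sec. 2).

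*Research Q1. Is the factor $d_1/n$ a real loss?* It is for every algorithm that returns a member of the class. Such algorithms lose $\Omega(\min\{n,d_1/n\})$ even on the Euclidean ball (Proposition 3.1).

*Research Q2. Can every convex class avoid it?* Yes. Under a mild entropy condition, $O(n)$ unlabeled samples yield a cover that is no larger than the oracle's, with a radius larger by $O((1+d_1/n)^{1/3})$ (Theorem 4.1). Regression on this cover multiplies the oracle's squared approximation error by $O((1+d_1/n)^{2/3})$ and keeps its variance term. This holds for any number of responses (Theorem 4.7).

*Research Q3. Is the exponent 2/3 optimal?* Yes. For one response, the worst-case competitive ratio has order $\min\{n,(d_1/n)^{2/3}\}$, up to an additive $\log n$ (Theorems 4.8 and 4.9). The lower bound allows nonlinear forecasts.

Our comparison holds at each covariance and is worst case over $M$ in the class. The lower bound uses a specially built class, and particular classes can have much smaller ratios.

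## 2 Preliminary

**Our model.** The samples are independent, with $x\sim N(0,C)$ and independent noise $\epsilon\sim N(0,\sigma^2I_{d_2})$. The matrix $C\succ0$ is unknown, $\sigma>0$ is known, and $n\ge3$. The risk of a forecast $\hat y$ at a new point is $\mathbb E\|\hat y(x)-Mx\|^2$. For $\hat y(x)=\hat Mx$ it equals $\mathbb E\|(\hat M-M)C^{1/2}\|_F^2$.

**Assumptions.**

- **A1 (class).** A compact convex set $T=-T\subset\mathbb R^{d_1}$ and an integer $1\le r\le\min\{d_2,n\}$ are known. We have $\operatorname{rank}M\le r$, and $M^\top u\in T$ for every unit vector $u$.
- **A2 (low signal-to-noise ratio).** $R:=\max_{b\in T}\|b\|_C\le\sigma$, where $\|b\|_C^2=b^\top Cb$.

For $d_2=1$, A1 says that $M^\top\in T$. When $T$ is a Euclidean ball, A1 bounds the rank and the spectral norm of $M$.

**Notation.** $B$ is the Euclidean unit ball. For a set $K$, let $h_K(v)=\sup_{a\in K}\langle a,v\rangle$, and let $\ell(K)=\mathbb Eh_K(\xi)$ for a standard Gaussian $\xi$. We write $h=h_T$. The letter $c$ denotes universal constants that may change from line to line. Put
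$$L=\big\lceil(1+d_1/n)^{1/3}\big\rceil .$$
Let $e^{H(w)}$ be the smallest size of a symmetric set $\mathcal P\subset T$ such that every point of $T$ is within $\|\cdot\|_C$-distance $w$ of $\mathcal P$. A scale $w>0$ is *feasible* if
$$(1+H(w))\log^2(e+R/w)\le n .$$

**Benchmark.** For $d_2=1$, let $\mathrm{Opt}_n(C)$ be the minimax risk over $M^\top\in T$ when $C$ is known and there are $n$ samples. For an algorithm $\mathcal A$ that is not given $C$, define
$$\mathrm{Ratio}_n(\mathcal A)=\sup_{C:\,R\le\sigma}\ \frac{\sup_{M^\top\in T}\mathrm{Risk}(\mathcal A;C,M)}{\mathrm{Opt}_n(C)+\sigma^2/n}.$$
Following [1], we let $\mathcal A$ use $\kappa n$ samples for a constant integer $\kappa\ge1$.

## 3 Estimates inside the class and their underfitting problem

**Proposition 3.1.** *Let $d_2=1$, $T=\sigma\tau^{-1/2}B$ and $\tau=\min\{n,d_1/(4\kappa n)\}\ge1$. Every algorithm that uses $\kappa n$ samples and outputs a member of $T$ has $\mathrm{Ratio}_n\ge\tau/24$.*

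The proof is in App. D.2. It hides the signal in one direction of large variance. An estimate of that direction is only weakly correlated with it, so the estimate must be stretched beyond $T$ to give forecasts of the right size. This is the inflation effect of [6, 7, 8]. For a general class, the difficulty is to find directions that can be stretched safely without knowing $C$.

## 4 Regression on an inflated cover

The algorithm has two components.

**C1. Learning a cover (Sec. 4.1).** We use unlabeled data to find a finite subset of $3LT$ that covers $T$.

**C2. Reduced rank regression on the cover (Sec. 4.2).** We fit rank-$r$ matrices whose feature-side factors come from this set.

Learning through covers built from unlabeled data is an established strategy; see [14]. The new part is the construction in C1.

### 4.1 Learning a cover

**Algorithm overview.** Rescale $T$ so that the target scale is $w=1$. By passing to the span of $T$, assume that $T$ has nonempty interior in $\mathbb R^d$, where $d\le d_1$. The constants $c_1,c_2,c_3$ are sufficiently large integers, chosen in that order.

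> **LEARN-COVER**
> 1. Build the convex function $\phi$ in (1) below. It depends only on $T$, $n$ and $L$.
> 2. Stack $m=c_1n$ feature vectors as the rows of $\mathbf X_0$. Draw $\lceil e^{c_2n}\rceil$ independent points $g_i$ uniformly from the ball of radius $6/\sqrt m$ in $\mathbb R^m$.
> 3. Choose $a_i\in\partial\phi(\mathbf X_0^\top g_i)$, and let $K_1=\operatorname{conv}\{\pm a_i\}$.
> 4. Stack $m'=c_3n$ new feature vectors in $\mathbf X_1$. Choose a maximal set $\mathcal N_0\subset K_1$ such that $\|\mathbf X_1(a-a')\|>3\sqrt{m'}$ for all distinct $a,a'\in\mathcal N_0$.
> 5. Return $\mathcal N=3L\,\mathcal N_0$.

**Theorem 4.1.** *Let $T$ be symmetric, compact and convex, and let $w$ be feasible for $C$. LEARN-COVER at scale $w$ uses $cn$ unlabeled samples from $N(0,C)$ and returns a finite set $\mathcal N\subset3LT$. With probability at least $1-e^{-n}$,*
$$|\mathcal N|\le e^{H(w)}\qquad\text{and}\qquad\max_{b\in T}\min_{b'\in\mathcal N}\|b-b'\|_C\le cLw .$$

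**Interpretation.** Suppose that the class varies strongly along a latent factor with loading $v$. Some weighted average $\mathbf X_0^\top g$ of the samples equals $v$ plus noise. We design $\phi$ so that adding $v$ raises its value by about $h(v)/L$ under every admissible noise covariance. A subgradient is then correlated with $v$, and stretching it by $3L$ recovers the factor.

**Analysis outline.** There are five steps. The proofs are in App. B.

*Step 1. A surrogate for the covariance.* Let $\mathcal S$ be the set of $\Sigma\succeq0$ for which $T$ is a union of at most $e^n$ sets of $\|\cdot\|_\Sigma$-diameter at most 2. Feasibility gives $C\in\mathcal S$.

**Lemma 4.2.** *There is a random matrix $A\succ0$ with finitely many values, and for each value a symmetric set $Q_A\subset T$ with $|Q_A|\le2e^{nL}$, such that:*

*(i) for every $b\in T$, some $q\in Q_A$ satisfies $\|b-q\|_A^2\le8L$;*

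*(ii) $\mathbb E_A\operatorname{tr}\big((A+\Sigma)^{-1}\Sigma\big)\le d/L$ for every $\Sigma\in\mathcal S$.*

*Step 2. A telescoping potential.* For $0\le j\le L$, define
$$f_{A,j}(x)=\max_{b\in(j/L)T}\big\{\langle b,x\rangle-L\|b\|_A^2\big\},\qquad
\phi=\frac1{3L}\,\mathbb E_A\Big[h_{Q_A}+2\sum_{j=1}^Lf_{A,j}\Big].\tag{1}$$
Also put $\Psi=\mathbb E_A[h_{Q_A}+2f_{A,L}]$.

**Lemma 4.3.** *The function $\phi$ is even and convex, and its subgradients lie in $T$. For all $x$ and $v$,*
$$\frac{\phi(x+v)+\phi(x-v)}2-\phi(x)\ge\frac{h(v)-\Psi(x)}{3L}-\frac43 .$$

The construction is inspired by Pisier's method of turning martingale inequalities into convex functions [15]. We will find that $\Psi$ has order $L+d/(nL^2)$ on suitably corrected noise. Balancing these terms gives $L^3\approx d/n$.

*Step 3. The hull of a cover has small local width.* From now on, change coordinates by $b\mapsto C^{1/2}b$ and $x\mapsto C^{-1/2}x$, so that $C=I$. This is only a device for the analysis. Let $\mathcal P$ attain $H=H(1)$, and put $K_0=\operatorname{conv}\mathcal P$ and $h_0=h_{K_0}$.

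**Lemma 4.4.** $\ell(K_0\cap B)\le c\sqrt{1+H}\,\log(e+R)\le c\sqrt n$.

A lemma of this form, with a power of the logarithm, is due to Milman and Szarek [16]. We give a short proof.

*Step 4. The potential detects every direction.* Let $\phi^*$ be the convex conjugate of $\phi$. For $p\in\mathcal P$, put $T_p=T\cap(p+B)$ and
$$\psi_p(x)=\sup_{a\in T_p}\{\langle a-p,x\rangle-\phi^*(a)\},\qquad\mu_p(t)=\mathbb E\psi_p(t\xi).$$
In expressions involving $\psi_p$ or $\mu_p$, omit any $p$ with $\psi_p\equiv-\infty$. Each remaining $\psi_p$ is 1-Lipschitz, and
$$\phi(x)=\max_p\{\langle p,x\rangle+\psi_p(x)\}.\tag{2}$$
Define $F_t(v)=\max_p\{\langle p,v\rangle+\mu_p(t)\}$. This function is even, because $\mu_{-p}=\mu_p$.

**Lemma 4.5.** *For $0\le t\le n^{-1/2}$ and $v\in B$, we have $F_t(v)-F_t(0)\ge h(v)/(3L)-c$.*

*Step 5. The samples supply the subgradients.*

**Lemma 4.6.** *With probability at least $1-3e^{-4n}$, we have $T\subset3LK_1+cLB$.*

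The second batch of samples then thins $K_1$ to the required size.

### 4.2 Reduced rank regression on the cover

Run LEARN-COVER at the scales $w_j=2^j\sigma/\sqrt n$ for $0\le j\le\lceil\log_2\sqrt n\rceil$, reusing the same unlabeled samples. Call the outputs $\mathcal N_j$. Replace any output of size greater than $e^n$ by $\{0\}$. Let
$$\mathcal F_j=\Big\{\sum_{i=1}^ru_ib_i^\top:\ u_1,\dots,u_r\in\mathbb R^{d_2}\text{ orthonormal},\ b_i\in\mathcal N_j\Big\}.$$
Take $c_4n$ new labeled samples $(\mathbf X,\mathbf Y)$, where $c_4$ is a large constant. Let $(\hat\jmath,\hat M)$ minimize
$$\|\mathbf Y-\mathbf XM'^\top\|_F^2+\operatorname{pen}(j),\qquad\operatorname{pen}(j)=16\sigma^2r\,(d_2+\log|\mathcal N_j|+j),$$
over $j$ and $M'\in\mathcal F_j$.

**Theorem 4.7.** *Assume A1 and A2. The algorithm uses $cn$ samples. For every feasible $w\ge\sigma/\sqrt n$,*
$$\mathbb E\|(\hat M-M)C^{1/2}\|_F^2\le c\,r\left[\Big(1+\frac{d_1}n\Big)^{2/3}w^2+\frac{\sigma^2(H(w)+d_2)}n\right].$$

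An oracle that fits the same model on its own cover obtains this bound without the factor $(1+d_1/n)^{2/3}$. The factor involves the number of features, and does not grow with the number of responses. The proof is in App. C.

### 4.3 Optimality

We now take $d_2=1$ and write $\Lambda=\min\{n,(d_1/n)^{2/3}\}$.

**Theorem 4.8.** *There are universal constants $\kappa_0$ and $c$ such that, for every symmetric compact convex $T$, some algorithm with $\kappa_0n$ samples has*
$$\mathrm{Ratio}_n\le c\,(\Lambda+\log n).$$

**Theorem 4.9.** *For every $\kappa$ there is a constant $c_\kappa$ with the following property. If $\Lambda\ge c_\kappa$, there is a symmetric compact convex $T$ on which every algorithm with $\kappa n$ samples has*
$$\mathrm{Ratio}_n\ge\Lambda/c_\kappa .$$
*The algorithm may be randomized and its forecasts may be nonlinear.*

The hard class is the convex hull of a random codebook. One codeword carries a factor of variance $\rho^2$. It is hidden among about $k=n\rho^2$ nuisance factors, each of variance $d_1/k$.

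A codebook of size $e^{O(k)}$ is too large to search reliably. It is also small enough that the nuisance factors barely affect any codeword, so the oracle has constant risk. The signal remains hidden in the Gram matrix when $n\rho^4\ll d_1^2/k$, which is the condition $\rho^2\ll(d_1/n)^{2/3}$. Both proofs are in App. D.

## 5 Conclusion

For Gaussian regression with one response and a low signal-to-noise ratio, the worst-case value of a covariance oracle over symmetric convex classes is $\min\{n,(d_1/n)^{2/3}\}$, up to constants and an additive logarithm. The algorithm extends to reduced rank regression, although we prove optimality only for one response. Its running time is at least exponential. We leave open which classes admit an efficient version, and whether the additive logarithm can be removed.

## A Existing building blocks

We use Fano's inequality and the usual concentration bounds for Lipschitz functions of Gaussian and spherical vectors. In particular, suppose that $J$ centered variables are each a $t$-Lipschitz function of a standard Gaussian. Then their largest absolute value has expectation at most $ct\sqrt{\log 2J}$. We also use $\Pr(\chi_D^2>2D+3u)\le e^{-u}$.

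**Lemma A.1 (matrix deviation [17]).** *Let $G$ be an $m\times d$ standard Gaussian matrix and let $S\subset B$ be symmetric. With probability at least $1-2e^{-u^2}$,*
$$\sup_{a\in S}\big|\|Ga\|-\sqrt m\|a\|\big|\le c(\ell(S)+u).$$

Suppose that $K$ is symmetric and convex, that $\ell(K\cap B)\le c'\sqrt n$, and that $m/n$ is large in terms of $c'$. Apply the lemma to $K\cap B$ and rescale the longer vectors. With probability at least $1-e^{-4n}$,
$$\Big|\frac{\|Ga\|}{\sqrt m}-\|a\|\Big|\le\frac12\max\{\|a\|,1\}\qquad\text{for all }a\in K.\tag{3}$$
If $K$ is a subspace, the right side may be replaced by $\|a\|/2$.

**Lemma A.2 (duality of entropy [18]).** *There are universal constants $\alpha$ and $\gamma$ with the following property. If a symmetric convex body $K\subset\mathbb R^m$ is covered by $J$ translates of $B$, then $B$ is covered by at most $J^\gamma$ translates of $\{g:h_K(g)\le\alpha\}$.*

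**Wishart matrices.** A $\nu\times\nu$ standard Wishart matrix $W$ with $k\ge\nu+2$ degrees of freedom has density $(\det W)^{(k-\nu-1)/2}e^{-\operatorname{tr}W/2}/Z_k$. It satisfies $\mathbb E\operatorname{tr}W^{-1}=\nu/(k-\nu-1)$.

Let $W_1$ be its leading block of size $\nu-1$. The last column of $W$ is
$$\big(W_1^{1/2}\omega,\ \|\omega\|^2+\chi^2\big),$$
where $\omega\sim N(0,I)$, $\chi^2\sim\chi^2_{k-\nu+1}$ and $W_1$ are independent.

## B Analysis of LEARN-COVER

### B.1 Proof of Lemma 4.2

The set $\mathcal S$ is bounded. Indeed, for $\Sigma\in\mathcal S$ every segment in $T$ has $\Sigma$-length at most $2e^n$, and $T$ has interior. Fix $A_0\succ0$ with $\|b\|_{A_0}\le1$ on $T$. We consider matrices of the form
$$A=A_0+\Sigma_1+\dots+\Sigma_L,\qquad\Sigma_i\in\mathcal S.$$

Intersect the $L$ decompositions of $T$. This gives at most $e^{nL}$ pieces, each of squared $A$-diameter at most $4(L+1)\le8L$. Let $Q_A$ consist of one point from each piece and the negatives of these points. This proves (i).

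Fix a finite set $\mathcal S'\subset\mathcal S$ and any distribution on it. Draw $\Sigma,\Sigma_1,\dots,\Sigma_L$ independently from this distribution. By exchangeability,
$$\mathbb E\operatorname{tr}\big((A+\Sigma)^{-1}\Sigma\big)=\frac1{L+1}\mathbb E\operatorname{tr}\big((A+\Sigma)^{-1}(A-A_0+\Sigma)\big)\le\frac d{L+1}.$$
The finite minimax theorem gives one law for $A$ that satisfies this bound for every $\Sigma\in\mathcal S'$. The trace is uniformly continuous on bounded sets with $A\succeq A_0$ and $\Sigma\succeq0$. Taking $\mathcal S'$ to be a fine enough net of $\mathcal S$ proves (ii). ∎

### B.2 Proof of Lemma 4.3

The functions $f_{A,j}$ and $h_{Q_A}$ are even and convex, with subgradients in $T$. Their weights in (1) sum to $(2L+1)/(3L)\le1$. This proves the first assertion.

Fix $A$ and $v$. Choose $b^*\in T$ with $\langle b^*,v\rangle=h(v)$, and let $q$ be given by Lemma 4.2(i). Then $e=(b^*-q)/2$ lies in $T$ and satisfies $\|e\|_A^2\le2L$.

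Let $b$ attain $f_{A,j-1}(x)$. The points $b\pm e/L$ lie in $(j/L)T$. Use them as candidates for $f_{A,j}(x\pm v)$ and average. The cross terms cancel, so
$$\frac{f_{A,j}(x+v)+f_{A,j}(x-v)}2\ge f_{A,j-1}(x)+\frac{\langle e,v\rangle}L-2.$$
Write $\Delta f=\frac12[f(x+v)+f(x-v)]-f(x)$. Summing over $j$ and using $f_{A,0}=0$ gives
$$\Delta\sum_{j=1}^Lf_{A,j}\ge\langle e,v\rangle-2L-f_{A,L}(x).$$
Since $h_{Q_A}$ is a seminorm, $\Delta h_{Q_A}\ge\langle q,v\rangle-h_{Q_A}(x)$. Finally, $2\langle e,v\rangle+\langle q,v\rangle=h(v)$. Add the two bounds with the weights in (1), and average over $A$. ∎

### B.3 Proof of Lemma 4.4

For each pair $p,p'\in\mathcal P$, choose $\pi(p,p')\in\mathcal P$ within distance 1 of $(p+p')/2$. The errors $(p+p')/2-\pi(p,p')$ form a set $\mathcal E\subset B$ of size at most $e^{2H}$.

Fix $a\in K_0\cap B$ and put $s=\lceil2\log_2(e+R)\rceil$. Draw $2^s$ independent points of $\mathcal P$ from a distribution with mean $a$. Their average $\bar p$ satisfies $\mathbb E\|\bar p-a\|\le R2^{-s/2}\le1$.

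Combine these points in pairs by $\pi$ along a binary tree of depth $s$. The root $p^*\in\mathcal P$ satisfies $\bar p-p^*\in s\operatorname{conv}\mathcal E$. Hence $\mathbb E\|p^*\|\le s+2$. For every vector $\xi$,
$$\langle a,\xi\rangle=\mathbb E\langle\bar p,\xi\rangle\le s\,h_{\mathcal E}(\xi)+(s+2)\max_{p\in\mathcal P\setminus\{0\}}\frac{|\langle p,\xi\rangle|}{\|p\|}.$$
The right side does not depend on $a$. Its Gaussian expectation is at most $cs\sqrt{1+H}$. ∎

### B.4 Proof of Lemma 4.5

For each $A$, let $Q_A'$ contain one minimizer of $\|\cdot\|_A$ from each cell $T_p$. Write each $q\in Q_A\cup Q_A'$ as $p(q)+e(q)$, with $p(q)\in\mathcal P$ and $\|e(q)\|\le1$. There are at most $3e^{nL}$ such points.

Consider $z=t\xi$. By Markov's inequality, some realization satisfies all four bounds
$$h_{K_0\cap B}(z)\le c,\qquad\max_p|\psi_p(z)-\mu_p(t)|\le c,$$
$$\mathbb E_A\max_q|\langle e(q),z\rangle|\le c\sqrt L,\qquad\mathbb E_A\|z\|^2_{(A+I)^{-1}}\le\frac{cd}{nL}\le cL^2.$$
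The first comes from Lemma 4.4. The next two come from the Gaussian maximal inequality. The last comes from Lemma 4.2(ii), since $C=I$ belongs to $\mathcal S$. Fix this realization.

The support function of $K_0\cap B$ is the infimal convolution of $h_0$ and $\|\cdot\|$. We may therefore write
$$z=z_0+\zeta,\qquad\|z_0\|+h_0(\zeta)\le c.$$

We claim that $\Psi(\zeta)\le cL$. For $q\in Q_A\cup Q_A'$,
$$\langle q,\zeta\rangle\le h_0(\zeta)+|\langle e(q),z\rangle|+\|z_0\|.$$
Thus $\mathbb E_Ah_{Q_A}(\zeta)$ and $\mathbb E_Ah_{Q_A'}(\zeta)$ are at most $c\sqrt L$.

Next, let $b\in T_p$, and let $q'\in Q_A'$ be the point chosen from $T_p$. Since $\|q'\|_A\le\|b\|_A$, we have $\|b-q'\|_{A+I}\le2\|b\|_A+2$. With $s_A=\|\zeta\|_{(A+I)^{-1}}$, it follows that
$$\langle b,\zeta\rangle-L\|b\|_A^2\le h_{Q_A'}(\zeta)+(2\|b\|_A+2)s_A-L\|b\|_A^2\le h_{Q_A'}(\zeta)+2s_A+\frac{s_A^2}L.$$
Since $\mathbb E_As_A^2\le cL^2$, we get $\mathbb E_Af_{A,L}(\zeta)\le cL$. This proves the claim.

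For $v\in B$ and every $p$, we have $|\langle p,\zeta\rangle|\le c$ and $|\psi_p(\zeta+v)-\mu_p(t)|\le c$. By (2),
$$|\phi(\zeta+v)-F_t(v)|\le c.$$
Apply Lemma 4.3 at $x=\zeta$ and use that $F_t$ is even. ∎

### B.5 Proof of Lemma 4.6

In our coordinates $G=\mathbf X_0$ is standard Gaussian. Take $c_1\ge36$ large enough for Lemma A.1. By Lemma 4.4, (3) holds on $K_0$ except with probability $e^{-4n}$. Condition on such a $G$, and put $r_0=2/\sqrt m$.

*Every direction can be imitated.* For $v\in B$, the minimax theorem and (3) give
$$\min_{\|g\|\le r_0}h_0(G^\top g-v)=\max_{a\in K_0}\{\langle a,v\rangle-r_0\|Ga\|\}\le1.\tag{4}$$

*The random weights are dense enough.* If $a\in K_0$ is within distance 1 of $p\in\mathcal P$, then $(a-p)/2\in K_0$, and (3) gives $\|G(a-p)\|\le2\sqrt m$. Hence the body $GK_0/\sqrt m+B$ is covered by $e^H$ balls of radius 3.

By Lemma A.2, the ball $r_0B\subset\mathbb R^m$ splits into at most $e^{\gamma n}$ pieces. Each piece has diameter at most $c$ in the seminorm $g\mapsto h_0(G^\top g)$.

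Translate a piece of largest volume so that it contains the origin, and call the result $D$. For every $g\in r_0B$, the set $g+D$ lies in $3r_0B$. It occupies a fraction at least $3^{-m}e^{-\gamma n}$ of that ball.

Choose one point $g$ from each piece. If $c_2$ is large enough, the points $g_i$ hit all the corresponding sets $g+D$, except with probability $e^{-4n}$. Together with (4), this shows that
$$\text{for every }v\in B\text{ there is an }i\text{ with }h_0(G^\top g_i-v)\le c.\tag{5}$$

*The subgradients are correlated with $v$.* Now remove the conditioning on $G$. Put $x_i=G^\top g_i$ and $t_i=\|g_i\|\le n^{-1/2}$. Given $g_i$, we have $x_i\sim N(0,t_i^2I)$. Concentration and a union bound show that, except with probability $e^{-4n}$,
$$|\psi_p(x_i)-\mu_p(t_i)|\le c\qquad\text{for all }i\text{ and }p.\tag{6}$$

Fix $v\in B$ and choose $i$ by (5). By (2), (5) and (6), $\phi(x_i)\ge F_{t_i}(v)-c$. On the other hand, $a_i\in T_p$ for some $p$, so
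$$\phi(x_i)=\langle a_i,x_i\rangle-\phi^*(a_i)\le\langle p,x_i\rangle+\psi_p(x_i)\le\langle a_i,v\rangle+F_{t_i}(0)+c.$$
Lemma 4.5 now gives $\langle a_i,v\rangle\ge h(v)/(3L)-c$. By homogeneity,
$$h(v)\le3Lh_{K_1}(v)+cL\|v\|\qquad\text{for all }v.$$
This inequality of support functions is the required inclusion. ∎

### B.6 Proof of Theorem 4.1

Every $a_i$ lies in $T$, so $\mathcal N\subset3LT$ always holds.

Write $a_i=p_i+e_i$, with $p_i\in\mathcal P$ and $\|e_i\|\le1$. Then
$$K_1\cap B\subset2(K_0\cap B)+\operatorname{conv}\{\pm e_i\}.$$
It follows that $\ell(K_1\cap B)\le c\sqrt n$. The matrix $\mathbf X_1$ is independent of $K_1$. For large $c_3$, it satisfies (3) on $K_1$ except with probability $e^{-4n}$.

Apply (3) to $(a-a')/2$ for $a,a'\in K_1$. It has two consequences.

- If $\|a-a'\|\le2$, then $\|\mathbf X_1(a-a')\|\le3\sqrt{m'}$. Thus no cell $T_p$ contains two points of $\mathcal N_0$, and $|\mathcal N_0|\le e^H$.
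- If $\|\mathbf X_1(a-a')\|\le3\sqrt{m'}$, then $\|a-a'\|\le6$. By maximality, $K_1\subset\mathcal N_0+6B$.

Lemma 4.6 gives $T\subset\mathcal N+cLB$. The total failure probability is at most $4e^{-4n}\le e^{-n}$. ∎

## C Proof of Theorem 4.7

We use the penalized least squares argument of [20].

If $w$ exceeds the largest grid value, replace it by that value, which is feasible and has $H=0$. Otherwise round $w$ up to the grid. This preserves feasibility and at most doubles $w$. So assume that $w=w_{j_*}$.

Let $\Omega$ be the event that Theorem 4.1 succeeds at this scale and that
$$\tfrac12\|b\|_C\le\frac{\|\mathbf Xb\|}{\sqrt{c_4n}}\le\tfrac32\|b\|_C\tag{7}$$
on every subspace spanned by the rows of $M$ and one point of $\bigcup_j\mathcal N_j$. There are at most $ne^n$ such subspaces, each of dimension at most $n+1$. By Lemma A.1, $\Pr(\Omega^c)\le2e^{-n}$. The event $\Omega$ does not involve the noise.

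For $M'=\sum_{i\le r}u_ib_i^\top\in\mathcal F_j$, complete the $u_i$ to an orthonormal basis and set the remaining $b_i$ to zero. Applying (7) to each vector $b_i-M^\top u_i$ shows that, on $\Omega$,
$$\|\mathbf X(M'-M)^\top\|_F^2\asymp n\|(M'-M)C^{1/2}\|_F^2,\tag{8}$$
with universal constants.

Write $M=\sum_{i\le r}u_i(M^\top u_i)^\top$ with orthonormal $u_i$, and replace each $M^\top u_i$ by a nearest point of $\mathcal N_{j_*}$. On $\Omega$, this gives $\tilde M\in\mathcal F_{j_*}$ with
$$\|(\tilde M-M)C^{1/2}\|_F^2\le crL^2w^2.$$

Condition on the features and the covers, and let $\mathbf E$ be the noise matrix. Each choice of $(j,b_1,\dots,b_r)$ confines $\mathbf X(M'-\tilde M)^\top$ to a linear space $V$ of dimension at most $rd_2+1$. Let $P_V$ be the projection onto $V$, and define
$$U=\max_{j,b_1,\dots,b_r}\big(4\|P_V\mathbf E\|_F^2-\operatorname{pen}(j)\big)_+ .$$
The chi-square tail bound gives $\mathbb EU\le12\sigma^2\sum_je^{-j}\le c\sigma^2$.

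Compare the objective values at $\hat M$ and $\tilde M$. For $\Theta\in V$, use $2\langle\mathbf E,\Theta\rangle\le4\|P_V\mathbf E\|_F^2+\frac14\|\Theta\|_F^2$. This gives
$$\tfrac12\|\mathbf X(\hat M-M)^\top\|_F^2\le\tfrac32\|\mathbf X(\tilde M-M)^\top\|_F^2+\operatorname{pen}(j_*)+U.$$
Now apply (8), together with $\log|\mathcal N_{j_*}|\le H(w)$ and $\sigma^2j_*/n\le w^2$. This proves the bound on $\Omega$.

The loss is always at most $crL^2R^2$, because $\mathcal N_j\subset3LT$. Hence $\Omega^c$ contributes at most $crL^2\sigma^2e^{-n}\le crL^2w^2$. ∎

## D Missing proofs for optimality

### D.1 Proof of Theorem 4.8

If $(d_1/n)^{2/3}\ge n$, output zero. The risk is at most $\sigma^2$, so the ratio is at most $n$.

Otherwise fix $C$, and measure distances in $\|\cdot\|_C$. Let $P(u)$ be the largest size of a subset of $\{b\in T:\|b\|_C\le u\}$ whose pairwise distances exceed $u/4$. Scaling towards the origin shows that $P$ is nonincreasing.

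Put $w^2=200\,\mathrm{Opt}_n(C)+\sigma^2/n$. Since $\mathrm{Opt}_n(C)\le\sigma^2$, we have $\sigma/\sqrt n\le w\le15\sigma$.

The mutual information between a uniform point of such a packing at scale $w$ and $n$ samples is at most $nw^2/(2\sigma^2)$. If $\log P(w)\ge nw^2/\sigma^2+2\log2$, Fano's inequality would give $\mathrm{Opt}_n(C)\ge w^2/128$, a contradiction. Therefore
$$\log P(w)\le3nw^2/\sigma^2.$$

Consider a subset of $T$ of diameter at most $u$. Subtract one of its points and divide by 2. The result lies in $T$ and has radius at most $u/2$. So the subset splits into at most $P(u/2)$ pieces of diameter at most $u/2$. Iterate from diameter $2R$ until the diameter is at most $2w$. Choose a point in each piece and symmetrize. This gives
$$1+H(2w)\le c\,\frac{nw^2}{\sigma^2}\log(e+\sigma/w).$$

The function $u^2\log^3(e+1/u)$ is bounded on $(0,15]$. Hence $2w$ is feasible once $n$ is replaced by a sufficiently large universal multiple of $n$. Theorem 4.7 at that sample size bounds the risk by
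$$c\big[(1+d_1/n)^{2/3}+\log n\big]w^2.$$
The algorithm depends on neither $C$ nor $w$. ∎

### D.2 Proof of Proposition 3.1

We first record a bound for the oracle. Let $\beta$ be a unit eigenvector of $C$, and suppose that $\|b-\langle b,\beta\rangle\beta\|_C^2\le a$ on $T$. Least squares on the single feature $\beta^\top x$ gives
$$\mathrm{Opt}_n(C)\le a+\frac{\sigma^2+a}{n-2}.\tag{9}$$

Rescale the response so that $\sigma^2=\tau$ and $T=B$. Draw $\beta$ uniformly from the unit sphere, and set $C=I+(\tau-1)\beta\beta^\top$ and $M=\beta^\top$. Then A2 holds, and (9) gives $\mathrm{Opt}_n(C)+\sigma^2/n\le6$.

Each sample has Kullback–Leibler divergence at most $\tau/2$ from $N(0,I)\otimes N(0,\sigma^2)$. Hence the data $\mathcal D$ satisfy $I(\beta;\mathcal D)\le\kappa n\tau/2\le d_1/8$.

Since $\mathbb Ee^{\langle u,\beta\rangle}\le e^{\|u\|^2/(2d_1)}$, the variational formula for relative entropy gives
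$$\mathbb E\big\|\mathbb E[\beta\mid\mathcal D]\big\|^2\le\frac{2I(\beta;\mathcal D)}{d_1}\le\frac14.$$
Any estimate $\hat\beta\in B$ therefore has $\mathbb E\langle\hat\beta,\beta\rangle\le1/2$. Its average risk is at least $\tau\,\mathbb E(1-\langle\hat\beta,\beta\rangle)^2\ge\tau/4$. ∎

### D.3 Proof of Theorem 4.9

**Parameters.** Work in dimension $d=\min\{d_1,\lfloor n^{5/2}\rfloor\}$. Any remaining features are independent standard Gaussians on which $T$ vanishes. For a small $\eta>0$ depending only on $\kappa$, put
$$\nu=\kappa n+1,\qquad\rho^2=\eta(d/n)^{2/3},\qquad k=\lceil4\nu\rho^2\rceil,\qquad\lambda=d/k.$$
Then $\eta\Lambda/2\le\rho^2\le n$, and $\lambda$ has order $\rho/(\kappa\eta^{3/2})$. If $\Lambda$ is large enough in terms of $\kappa$ and $\eta$, then $\rho\ge200$, $2\le\lambda\le\rho^2$ and $k\ge2\nu+2$.

**The instances.** Let $\beta$ be a unit vector, and let the $d\times k$ matrix $O$ have orthonormal columns orthogonal to $\beta$. Define latent samples
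$$x^0=s\beta+\sqrt\lambda\,O\xi,\qquad y^0=s+\xi',$$
where $s\sim N(0,\rho^2)$, $\xi\sim N(0,I_k)$ and $\xi'\sim N(0,1)$ are independent.

Put $\theta=\rho^2/(1+\rho^2)$ and $\sigma^2=1+\rho^2+c_0$, where the universal constant $c_0\ge1$ is fixed in Step 2. Other values of $\sigma$ follow by rescaling $T$ and the response. Obtain $x$ and $y$ by adding independent $N(0,I)$ noise to $x^0$ and independent $N(0,\sigma^2-1-\theta)$ noise to $y^0$. The pair $(x,y)$ follows our model with noise variance $\sigma^2$ and
$$C=I+\rho^2\beta\beta^\top+\lambda OO^\top,\qquad M=\theta\beta^\top.$$

The added noise can be simulated without knowing the instance. We may therefore give the forecaster $\nu$ latent feature vectors and the first $\nu-1$ latent labels. The last feature vector is the test point.

Let $\mathcal D=(\mathbf X^0,\mathbf y^0)$ collect all $\nu$ latent samples. Let $p_\beta$ be its density when $O$ is uniformly random given $\beta$. Let $\bar p$ be the average of $p_\beta$ over the sphere.

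**Step 1. The data carry little information about $\beta$.** Consider a $\nu\times D$ random matrix that is invariant under right rotations. Suppose that its Gram matrix is $\lambda W$, where $W$ is Wishart with $j$ degrees of freedom. Its density relative to independent $N(0,\lambda)$ entries is the ratio of Wishart densities,
$$(\det W)^{(j-D)/2}Z_D/Z_j .$$
Under $p_\beta$, the part of $\mathbf X^0$ orthogonal to $\beta$ has this law with $(D,j)=(d-1,k)$. It is independent of $\mathbf s=\mathbf X^0\beta$. Write $\lambda W$ for its Gram matrix.

Let $q$ be the reference density under which $\mathbf X^0$ has this law with $(D,j)=(d,k+1)$ and $\mathbf y^0$ is an independent standard Gaussian. Write $\varphi_u$ for the $N(0,uI)$ density. The matrix determinant lemma gives
$$\frac{p_\beta}q=\frac{\varphi_{\rho^2}(\mathbf s)}{\varphi_\lambda(\mathbf s)}\cdot\frac{\varphi_1(\mathbf y^0-\mathbf s)}{\varphi_1(\mathbf y^0)}\cdot\Big(1+\frac{\mathbf s^\top W^{-1}\mathbf s}\lambda\Big)^{(d-1-k)/2}\cdot\frac{Z_{d-1}Z_{k+1}}{Z_dZ_k}.$$

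The ratio $Z_{j+1}/Z_j$ is the mean of $(\det W)^{1/2}$ with $j$ degrees of freedom, so it increases with $j$. Thus the last factor is at most 1. Under $p_\beta$, the logarithms of the first three factors have expectations at most
$$\frac{\nu\rho^2}2,\qquad\frac{\nu\rho^2}2,\qquad\frac{k\nu\rho^2}{2(k-\nu-1)}\le\nu\rho^2 .$$
For uniform $\beta$, it follows that $I(\beta;\mathcal D)\le2\nu\rho^2\le k/2$.

**Step 2. A finite codebook imitates the sphere.** We use the soft covering argument of [19]. Draw $J=\lceil e^{101k}\rceil$ independent uniform unit vectors $\beta_1,\dots,\beta_J$.

Put $\iota=\log(p_\beta/\bar p)$. Under the joint law of $(\beta,\mathcal D)$, we have $\mathbb E\iota_+\le k/2+1$, so $\Pr(\iota>100k)\le0.01$. Split each $p_{\beta_i}$ according to whether $\iota\le100k$. Bound the first part by its variance and the second by its mean. This gives
$$\mathbb E\,\mathrm{TV}\Big(\frac1J\sum_ip_{\beta_i},\ \bar p\Big)\le\frac12\sqrt{\frac{e^{100k}}J}+0.01\le0.02.$$

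Choose $i$ uniformly, and choose $O$ uniformly subject to $O^\top\beta_i=0$. Call $(i,O)$ *regular* if $\lambda\|O^\top\beta_j\|^2\le c_0$ for all $j$. Each $\beta_j$ with $j\ne i$ is independent of $O$. Concentration on the sphere and $\log J\le102k$ show that, for a universal $c_0$, regularity has probability at least $0.99$.

By Markov's inequality, we can fix a codebook for which the total variation distance is at most $0.06$ and irregular pairs have probability at most $0.03$. Let
$$T=\operatorname{conv}\{\pm\beta_1,\dots,\pm\beta_J\}.$$
Every regular instance satisfies A1 and A2. By (9) with $a=1+c_0$, it also satisfies
$$\mathrm{Opt}_n(C)+\sigma^2/n\le c.\tag{10}$$

**Step 3. Under the spherical prior, the test signal is unpredictable.** Under $\bar p$, the law of $\mathbf X^0$ given $\mathbf s$ is invariant under right rotations. Hence $\mathbf X^0$ carries information about $\mathbf s$ only through its Gram matrix $\mathbf s\mathbf s^\top+\lambda W$.

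Reveal $\mathbf s'=(s_1,\dots,s_{\nu-1})$ and $|s_\nu|$. The leading block of the Gram matrix then reveals $W_1$. By App. A, the remaining observation is equivalent to
$$\big(\omega+\delta,\ \chi^2-2\langle\omega,\delta\rangle-\|\delta\|^2\big),\qquad\delta=\frac{s_\nu W_1^{-1/2}\mathbf s'}\lambda .$$

The density of $\chi^2$ is unimodal and bounded by $1/2$, so shifting it by $u$ costs at most $|u|/2$ in total variation. Shifting $\omega$ costs at most $\|\delta\|/2$. The displayed pair is therefore within $\min\{1,\frac32\|\delta\|+\frac12\|\delta\|^2\}\le2\|\delta\|$ of $(\omega,\chi^2)$. Its laws for the two signs of $s_\nu$ are within $4\|\delta\|$ of each other. Moreover,
$$\mathbb E\|\delta\|^2=\frac{\rho^4(\nu-1)}{(k-\nu)\lambda^2}\le\frac{10\rho^6\nu^2}{d^2}\le40\kappa^2\eta^3 .$$

Fix $\eta$ small enough that $2\mathbb E\|\delta\|\le0.01$. Every forecast $\hat y$ then satisfies $\Pr(\hat y\,s_\nu\le0)\ge0.49$. Also, $\Pr(|s_\nu|<\rho/10)\le0.08$ and $\Pr(|y^0_\nu-s_\nu|>4)\le0.01$. Thus, under $\bar p$,
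$$\Pr\big(|\hat y-y^0_\nu|\ge\rho/10-4\big)\ge0.4.\tag{11}$$

**Step 4. Transfer to the codebook.** The event in (11) depends only on $\mathcal D$ and on independent randomness. Under the codebook prior it has probability at least $0.34$. After we discard the irregular pairs, some regular instance gives it probability at least $0.31$.

At this instance, $y^0_\nu-Mx_\nu$ is a centered Gaussian of variance $1+\theta\le2$. Its absolute value exceeds 6 with probability less than $0.01$. So with probability at least $0.3$,
$$|\hat y-Mx_\nu|\ge\rho/10-10\ge\rho/20 .$$
The risk is therefore at least $0.3\rho^2/400$. Dividing by (10) and using $\rho^2\ge\eta\Lambda/2$ completes the proof. ∎
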